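# Generalization Performance of Ensemble Clustering: From Upper Bounds to Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2025) bounded the generalization error and excess risk of spectral ensemble clustering by $\mathcal O(\sqrt{\log n/m}+1/\sqrt n)$, for $n$ samples, $m$ base clusterings and a positive eigengap. They left open the tightness of these rates and the necessity of $m\gg\log n$ for consistency. This paper answers both questions. Suppose that the embedding has dimension $k$ and that each base clustering has at most $r$ clusters, each of probability at least $p$. Put $N=\min\{m,np\}$. Without any eigengap, we bound both errors by $\mathcal O(k\sqrt{\log(er/k)/N})$. Once the eigengap $\Delta$ exceeds a constant multiple of $\sqrt{\log(er/k)/N}$, the excess risk falls to $\mathcal O(k/(N\Delta))$. For $k\ge3$, $r\ge2k$ and $p\le1/(4r)$ we prove matching lower bounds, and those for the excess risk hold for every algorithm. In a fixed model with an eigengap, the excess risk is therefore $\mathcal O(1/m+1/n)$, and the embedding is consistent in $L^2$ whenever $m,n\to\infty$. Consistency at all sample points simultaneously can still require $m\gg\log n$.

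## 1. Introduction

Ensemble clustering merges several partitions of a dataset into one (Strehl & Ghosh, 2002). Fred and Jain (2005) proposed to record how often two samples share a cluster. Liu et al. (2017) applied spectral clustering to the resulting co-association matrix and proved a generalization bound for a fixed ensemble. Zhang et al. (2025) treated the base clusterings as random as well. Under an eigengap assumption they obtained the rate $\mathcal O(\sqrt{\log n/m}+1/\sqrt n)$, and concluded that the ensemble should grow faster than $\log n$.

An upper bound cannot show that such growth is needed. Hilbert–Schmidt arguments from kernel PCA avoid $\log n$, but they pay a polynomial factor in the number of base clusters. They also do not account for a degree normalization computed from the sample (see Appendix C). We analyze the normalized matrix itself and determine the worst-case rates. Our contributions are as follows.

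- We prove a two-sided generalization bound that needs no eigengap and has $\log(er/k)$ in place of $\log n$.
- We prove the same rate for the excess risk, and the faster rate $k/(N\Delta)$ under an eigengap. No bound on the empirical eigenfunctions is assumed.
- We show that $m\gg\log n$ is unnecessary for $L^2$ consistency, but cannot be weakened for uniform consistency.
- We give lower bounds that match the gap-free rates and the fast rate up to absolute constants, jointly in all parameters.

## 2. Preliminaries

### 2.1. Notations and General Assumptions

We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. Projections are orthogonal, and $R^\perp=I-R$. The eigenvalues $\lambda_q(A)$ of a positive semi-definite operator are listed in decreasing order and padded with zeros. The letters $c,C$ denote positive absolute constants that may change between occurrences.

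The samples $x_1,\dots,x_n$ are i.i.d. from a distribution $\rho$ on a standard Borel space $\mathcal X$. A base clustering is a jointly measurable random map $\pi:\mathcal X\to\{1,\dots,r\}$, whose level sets are its clusters. A *model* consists of $\rho$ and the law of $\pi$. We assume throughout that:

1. the base clusterings $\pi^{(1)},\dots,\pi^{(m)}$ are i.i.d. and independent of the samples;
2. every nonempty cluster has probability at least $p$.

These correspond to treating the base clusterings as i.i.d. bounded kernels, as Zhang et al. (2025) do. We take $k\le r\le1/p$ and $k\le\min\{n,\dim L^2(\rho)\}$, and set
$$N=\min\{m,np\},\qquad \ell=\log\frac{er}{k},\qquad \epsilon_\delta=\sqrt{\frac{\ell+\log(1/\delta)}{N}}\quad(0<\delta\le1).$$

### 2.2. Co-Association Matrix

Let $\mathbf A^{(t)}_{ii'}=1\{\pi^{(t)}(x_i)=\pi^{(t)}(x_{i'})\}$, with degree matrix $\mathbf D^{(t)}$. The normalized co-association matrix is
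$$\bar{\mathbf K}=\frac1m\sum_{t=1}^m\mathbf K^{(t)},\qquad \mathbf K^{(t)}=(\mathbf D^{(t)})^{-1/2}\mathbf A^{(t)}(\mathbf D^{(t)})^{-1/2}.$$
Each $\mathbf K^{(t)}$ is the projection that averages a vector within clusters. Its population counterpart is the projection $P^{(t)}$ on $L^2(\rho)$ that averages a function within clusters. The kernel $K^{(t)}(x,y)$ of $P^{(t)}$ equals $1/\rho(\mathcal C)$ if $x,y$ lie in the same cluster $\mathcal C$, and zero otherwise. Let $L=\mathbb EP^{(t)}$, which is the integral operator of $K^*=\mathbb EK^{(t)}$. Then $0\preceq L\preceq I$ and $\operatorname{tr}L\le r$.

## 3. Generalization Performance

Let $(\lambda_q,\zeta_q)$ be the eigenpairs of $L$, and put $\Delta=\lambda_k-\lambda_{k+1}$. Let $\hat\lambda_q=\lambda_q(\bar{\mathbf K})$, and let the columns of $\mathbf Z\in\mathbb R^{n\times k}$ be leading orthonormal eigenvectors of $\bar{\mathbf K}$. The optimal empirical and population objectives are
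$$\hat F=\operatorname{tr}(\mathbf Z^\top\bar{\mathbf K}\mathbf Z)=\sum_{q\le k}\hat\lambda_q,\qquad F=\sum_{q\le k}\lambda_q .$$
Zhang et al. (2025) put a factor $1/n$ before the trace. The entries that approximate the kernel are those of $n\mathbf K^{(t)}$, so we apply that factor to $n\bar{\mathbf K}$. Applied to $\bar{\mathbf K}$, it would make the objective at most $k/n$ for all data.

The embedding is extended to $\mathcal X$ by the Nyström formula
$$\hat z_q(x)=\frac{\sqrt n}{m\hat\lambda_q}\sum_{t=1}^m\operatorname{mean}\{\mathbf Z_{iq}:\pi^{(t)}(x_i)=\pi^{(t)}(x)\}.$$
An empty mean is zero, and $\hat z_q=0$ if $\hat\lambda_q=0$. Let $\hat Q$ be the projection in $L^2(\rho)$ onto $\hat V=\operatorname{span}\{\hat z_1,\dots,\hat z_k\}$, and let $Q_L$ be the projection onto $\operatorname{span}\{\zeta_1,\dots,\zeta_k\}$.

**Key problems.** We study three quantities.

- *Generalization error:* $|\hat F-F|$.
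- *Excess risk:* $\mathcal E(\hat V)=F-\operatorname{tr}(L\hat Q)\ge0$, the population objective lost by the learned embedding after orthonormalization. The same definition applies to any space of dimension at most $k$.
- *Consistency:* convergence of $\hat Q$ to $Q_L$, and of $\hat z_q$ to $\pm\zeta_q$.

**Theorem 3.1.** *Under the general assumptions, with probability at least $1-\delta$,*
$$|\hat F-F|\le\sum_{q\le k}|\hat\lambda_q-\lambda_q|\le9k\sqrt{\frac{\log(er/(k\delta))}{\min\{m,np\}}}.$$
*Moreover, $\mathbb E|\hat F-F|\le9k\sqrt{\ell/N}$. If $N\Delta^2\ge C\ell$, then $\mathbb E|\hat F-F|\le Ck/\sqrt N$.*

*Proof.* See Appendices A.2 and A.3.

**Remark.** For fixed $k,r,p$ the rate is $\mathcal O(1/\sqrt m+1/\sqrt n)$, so more data never make the bound worse. Zhang et al. (2025) work with kernels bounded by one, which corresponds to multiplying both objectives by $p$. Since $pk\ell\le1$, our bound on that scale is at most $9\sqrt{(1/m+k/n)\log(e/\delta)}$, whatever $r$, $p$ and $\Delta$ are.

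**Theorem 3.2.** *Under the general assumptions, the following hold.*

*(a) With probability at least $1-\delta$, $\mathcal E(\hat V)\le Ck\epsilon_\delta$. Also $\mathbb E\,\mathcal E(\hat V)\le Ck\sqrt{\ell/N}$.*

*(b) If $\Delta>0$, then*
$$\mathbb E\,\mathcal E(\hat V)\le\frac{C}{N\Delta}\left(k+re^{-cN\Delta^2}\right).$$
*In particular, $\mathbb E\,\mathcal E(\hat V)\le Ck/(N\Delta)$ when $N\Delta^2\ge C\ell$.*

*(c) If $k\epsilon_\delta\le c\lambda_k$, then with probability at least $1-\delta$,*
$$\Big|\sum_{q\le k}\langle\hat z_q,L\hat z_q\rangle-F\Big|\le Ck\epsilon_\delta/\lambda_k^2 .$$

*Proof.* See Appendices A.2 and A.3.

**Remark.** In a fixed model with an eigengap, (b) gives $\mathcal O(1/m+1/n)$. Part (c) covers the excess risk as Zhang et al. (2025) define it, without orthonormalization.

**Theorem 3.3.** *(a) Fix a model with $\Delta>0$, and let $m,n\to\infty$ at any relative speed. Then $\mathbb E\|\hat Q-Q_L\|_{\rm F}^2=\mathcal O(1/m+1/n)$. If also $\lambda_1>\dots>\lambda_k$, then $\min_{a=\pm1}\|a\hat z_q-\zeta_q\|_{L^2(\rho)}\to0$ in probability for each $q\le k$.*

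*(b) There is a fixed model with $k=r=2$, $p=1/2$ and $\Delta=1/8$ that has the following property. If $m=m(n)\to\infty$ and $\min_{a=\pm1}\max_{i\le n}|a\hat z_2(x_i)-\zeta_2(x_i)|\to0$ in probability, then $m/\log n\to\infty$.*

*Proof.* See Appendices A.3 and B.5.

**Remark.** The consistency theorem of Zhang et al. (2025) uses the supremum norm. Part (b) shows that, under our assumptions, their growth condition cannot be weakened for that norm.

## 4. Key Factors in Ensemble Clustering

We next show that $N$, $r/k$ and $\Delta$ determine the worst-case error per embedding dimension. Let $\mathcal M(\Delta_0)$ be the class of models with parameters $r,p$ and eigengap at least $\Delta_0$. Put $\epsilon_*=\min\{1,\sqrt{\ell/N}\}$. Below, $V$ ranges over all procedures that observe the samples and the entire maps $\pi^{(t)}$, and return a function space of dimension at most $k$.

**Theorem 4.1.** *Let $k\ge3$, $r\ge2k$, $p\le1/(4r)$, $n\ge k$ and $m\ge1$. Then:*

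*(a) $\sup_{\mathcal M(0)}\mathbb E|\hat F-F|\ge ck\epsilon_*$.*

*(b) If $0\le\Delta_0\le c\epsilon_*$, then $\inf_V\sup_{\mathcal M(\Delta_0)}\mathbb E\,\mathcal E(V)\ge ck\epsilon_*$.*

*(c) If $N^{-1/2}\le\Delta_0\le1/400$, then $\inf_V\sup_{\mathcal M(\Delta_0)}\mathbb E\,\mathcal E(V)\ge ck/(N\Delta_0)$.*

*Proof.* See Appendix A.4.

**Remark 1 (Eigengap).** Both errors are always at most $k$. In the range of Theorem 4.1, the minimax excess risk is therefore of order
$$k\epsilon_*\quad\text{if }\Delta_0\le c\epsilon_*,\qquad\qquad\frac{k}{N\Delta_0}\quad\text{if }C\sqrt{\ell/N}\le\Delta_0\le\frac1{400}.$$
The unweighted spectral method attains both rates without knowing the gap. Reweighting the base clusterings can improve its worst-case excess risk by at most a constant factor.

**Remark 2 (Ensemble size).** The worst-case errors over $\mathcal M(0)$ are $o(k)$ if and only if $m\gg\log(er/k)$ and $np\gg\log(er/k)$. The required ensemble size is thus set by how fine the base clusterings are. For example, let $k$ be fixed and $r\asymp1/p\asymp\sqrt n$. Then $m\gg\log n$ is needed, and the rate stops improving at $m\asymp\sqrt n$, the size recommended by Zhang et al. (2025).

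## 5. Instantiation of Theorem 4.1

The lower bounds use the following finite models. Choose integers $h\ge1$ and $B\ge3$ with
$$2h<k,\qquad h(B-1)\le r-k.\tag{1}$$
The space contains $h$ *blocks*, each made of $B$ *sites* of mass $4p$. A further $k-2h$ *isolated atoms* share the remaining mass equally. By (1) and $p\le1/(4r)$, each has mass at least $4p$. An isolated atom is always a cluster, and no cluster meets two blocks. Each block has a parameter $v\in[1/4,3/4]^B$, which is used in one of two ways.

**Type I, used when $m\le np$.** Every site is an atom. A base clustering draws independent variables $\xi_j\sim\mathrm{Bernoulli}(v_j)$. It merges the sites with $\xi_j=1$ and leaves the others as singletons. Different blocks use independent draws unless stated otherwise.

**Type II, used when $np<m$.** Site $j$ consists of two atoms $(j,0)$ and $(j,1)$, of masses $4p(1-v_j)$ and $4pv_j$. A fair coin selects one of two clusterings. In the first, the clusters are the sites. In the second, the atoms $(j,0)$ are singletons, and the atoms $(j,1)$ of each block are merged.

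In both types there are at most $h(B+1)+k-2h\le r$ clusters, each of mass at least $p$. The parameter affects only the law of $\pi$ in Type I, and only $\rho$ in Type II.

## 6. Conclusion and Discussion

We have determined the worst-case generalization error and the minimax excess risk of spectral ensemble clustering. The effective sample size is $\min\{m,np\}$. The logarithm depends on $r/k$, and it disappears when the eigengap is large enough.

Some limitations remain. The lower bounds require $k\ge3$, $r\ge2k$ and $p\le1/(4r)$, and they locate the transition in $\Delta$ only up to a constant factor. The results concern the spectral embedding and not its rounding to a partition. Finally, base clusterings fitted to the same $n$ samples are not covered by our independence assumption.

# Appendix

## A. Overview of the Appendix

This section states the lemmas and derives the theorems from them. Appendix B proves the lemmas and Theorem 3.3(b). Appendix C discusses related work.

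### A.1. The decomposition

Index the clusters $\mathcal C_j$ of the whole ensemble by $j\in\{1,\dots,m\}\times\{1,\dots,r\}$. Let $n_j$ be the number of samples in $\mathcal C_j$, and put
$$d_j=\frac{n_j}{n\rho(\mathcal C_j)},\qquad \phi_j(x)=\frac{1\{x\in\mathcal C_j\}}{\sqrt{m\rho(\mathcal C_j)}},\qquad U_{ij}=\frac{1\{x_i\in\mathcal C_j\}}{\sqrt{mn_j}}.$$
If $n_j=0$, column $j$ of $U$ is zero. If $\mathcal C_j=\emptyset$, we set $d_j=1$ and $\phi_j=0$. Let $D=\operatorname{diag}(d_j)$, and define $S:\mathbb R^{mr}\to L^2(\rho)$ by $Sw=\sum_jw_j\phi_j$. Then $\bar{\mathbf K}=UU^\top$, so $\|U\|\le1$. Define
$$\bar P=\frac1m\sum_tP^{(t)}=SS^*,\qquad\Sigma=S^*S=\int\phi\phi^\top d\rho,$$
$$\hat\Sigma=\frac1n\sum_i\phi(x_i)\phi(x_i)^\top=D^{1/2}U^\top UD^{1/2},\qquad\tilde{\mathbf K}=UDU^\top .$$
The nonzero eigenvalues of $\bar P$ and $\Sigma$ agree, as do those of $\hat\Sigma$ and $\tilde{\mathbf K}$. We can therefore pass from $L$ to $\bar{\mathbf K}$ through three perturbations:
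$$\underbrace{E_1=\bar P-L}_{\text{ensemble}},\qquad\underbrace{E_2=\hat\Sigma-\Sigma}_{\text{sample}},\qquad\underbrace{E_3=\bar{\mathbf K}-\tilde{\mathbf K}}_{\text{normalization}}.$$

For a self-adjoint trace-class operator $E$ with singular values $s_1\ge s_2\ge\cdots$, define
$$T_\tau(E)=\sum_i(s_i-\tau)_+=\sup_{q\ge0}\Big(\sum_{i\le q}s_i-q\tau\Big).$$
The second expression shows that $T_\tau$ is convex and 1-Lipschitz in trace norm. Clipping the eigenvalues of $E$ at $\pm\tau$ gives
$$|\operatorname{tr}(EH)|\le\tau\operatorname{tr}H+T_\tau(E)\qquad(0\preceq H\preceq I).\tag{2}$$

The Lidskii–Mirsky theorem states that the sum of any $q$ of the numbers $|\lambda_i(A+E)-\lambda_i(A)|$ is at most $s_1+\dots+s_q$ (Bhatia, 1997, Chapters III–IV). It extends to positive trace-class operators by finite-rank approximation. Put $T=\sum_{i=1}^3T_\tau(E_i)$. Applying the theorem to each perturbation gives
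$$\sum_q\big(|\lambda_q(A)-\lambda_q|-3\tau\big)_+\le T\qquad\text{for }A\in\{L,\Sigma,\tilde{\mathbf K},\bar{\mathbf K}\}.\tag{3}$$

**Lemma A.1.** *Let $X_1,\dots,X_s$ be i.i.d. trace-class operators with $0\preceq X_i\preceq(s/N)I$. Suppose their mean $A$ satisfies $\|A\|\le1$ and $\operatorname{tr}A\le r$, and let $E=s^{-1}\sum_iX_i-A$. For $0<\tau\le2$ and every fixed projection $Q$ of rank $k$,*
$$\mathbb ET_\tau(E)\le\frac{4r}{N\tau}e^{-N\tau^2/4},\qquad\mathbb E\|EQ\|_{\rm F}^2\le\frac kN.$$

The lemma applies directly to $E_1$. It applies to $E_2$ conditionally on the ensemble, because $\|\phi(x)\|^2\le1/p$.

The matrix $E_3$ is an average of $m$ matrices. The nonzero eigenvalues of the $t$-th are among the numbers $1-d_j$ for the clusters of $\pi^{(t)}$. Apply the lemma conditionally to $X_i=\operatorname{diag}(1\{x_i\in\mathcal C_j\}/\rho(\mathcal C_j))$, indexed by the nonempty clusters of $\pi^{(t)}$. Convexity of $T_\tau$ then gives the same bound for $\mathbb ET_\tau(E_3)$, with no union bound over $t$. Hence
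$$\mathbb ET\le\frac{12r}{N\tau}e^{-N\tau^2/4}.\tag{4}$$

To follow the embedding through the three perturbations, put
$$Y=U^\top\mathbf Z,\qquad W=D^{-1/2}Y,$$
where $0^{-1/2}$ is read as $0$. Let $y_j$ be row $j$ of $Y$, and let $R_W$ project onto the range of $W$. Substitution shows that $S$ maps column $q$ of $W$ to $\hat\lambda_q\hat z_q$. Thus $\hat V=S(\operatorname{range}W)$.

Set $g_j=(d_j-1)^2/\min\{1,d_j\}$ if $d_j>0$, and $g_j=0$ otherwise. Define
$$J=\sum_jg_j\|y_j\|^2,\qquad T'=\frac1m\sum_j(g_j-\tau^2)_+,\qquad\Gamma=\operatorname{diag}\big(\min\{\sqrt{g_j},\tau\}\big).$$

**Lemma A.2.** *If $N\ge1$ and $\tau\le1$, then conditionally on the ensemble, $\mathbb Eg_j\le C/N$ and $\mathbb ET'\le C(r/N)e^{-N\tau^2/24}$.*

For $A\succeq0$, let $\Lambda(A)=\sum_{q\le k}\lambda_q(A)$, and let $Q_A$ project onto $k$ leading eigenvectors of $A$. For a projection $R$ of rank at most $k$, write $\mathcal E_A(R)=\Lambda(A)-\operatorname{tr}(AR)$.

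**Lemma A.3.** *We have $\|E_3\mathbf Z\|_{\rm F}^2\le J$, $\|W-Y\|_{\rm F}^2\le J$, $J\le k\tau^2+T'$, and*
$$\mathcal E_{\bar P}(\hat Q)\le\mathcal E_\Sigma(R_W),\qquad\mathcal E_{\hat\Sigma}(R_W)\le\mathcal E_{\tilde{\mathbf K}}(\mathbf Z\mathbf Z^\top)+J.\tag{5}$$
*If $\tau\le1/3$, then also*
$$J\le6\|\Gamma Q_\Sigma\|_{\rm F}^2+6\tau^2\big(k-\operatorname{tr}(Q_\Sigma R_W)\big)+2T'.\tag{6}$$

**Lemma A.4.** *Let $\tau=\Delta/24>0$. Let $(A,A')$ be one of $(L,\bar P)$, $(\Sigma,\hat\Sigma)$, $(\tilde{\mathbf K},\bar{\mathbf K})$, and put $E=A'-A$. For a projection $R$ of rank at most $k$, let $u=k-\operatorname{tr}(Q_AR)$ and $a=\min\{\|EQ_A\|_{\rm F},\|ER\|_{\rm F}\}$. Then*
$$\tfrac34\Delta u\le\mathcal E_A(R)+T,\tag{7}$$
$$\mathcal E_A(R)\le2\mathcal E_{A'}(R)+16a^2/\Delta+4T,\tag{8}$$
$$0\le\Lambda(A')-\Lambda(A)-\operatorname{tr}(EQ_A)\le8\|EQ_A\|_{\rm F}^2/\Delta+2T.\tag{9}$$
*For $A=L$ we have, more precisely,*
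$$\tfrac12\Delta\|R-Q_L\|_{\rm F}^2\le\Delta u\le\mathcal E_L(R).\tag{10}$$

### A.2. Proof of the bounds without an eigengap

**Theorem 3.1, first two claims.** Take $\tau=2\epsilon_\delta$. If $\tau>2$, the claims are trivial because all eigenvalues lie in $[0,1]$. Otherwise (4) gives $\mathbb ET\le3k\delta\tau/e$, while (3) gives
$$\sum_{q\le k}|\hat\lambda_q-\lambda_q|\le3k\tau+T.$$
Since $2(3+3/e)<9$, Markov's inequality proves the first claim. Taking expectations with $\delta=1$ proves the second. ∎

**Theorem 3.2(a).** Take $\tau=\sqrt{24}\,\epsilon_\delta$. Since $\mathcal E(\hat V)\le k$, we may assume $\tau\le1$. By (2),
$$\mathcal E_A(R)\le\mathcal E_{A+E}(R)+2k\tau+2T_\tau(E).$$
Use this for the three perturbations, together with (5) and $\mathcal E_{\bar{\mathbf K}}(\mathbf Z\mathbf Z^\top)=0$. We obtain
$$\mathcal E(\hat V)\le6k\tau+2T+J\le7k\tau+2T+T'.$$
By (4) and Lemma A.2, $\mathbb E(T+T')\le Ck\delta\tau$. Both claims follow as above. ∎

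**Theorem 3.2(c).** Work on the event $T+T'\le Ck\tau$ from (a). If $c$ is small enough, then $\|E_2\|\le\tau+T\le1$, and (3) gives $\hat\lambda_k\ge\lambda_k/2$.

Let $M$ be the Gram matrix of the $\hat z_q$ in $L^2(\rho)$, and let $\Theta=\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_k)$. Then $W^\top\Sigma W=\Theta M\Theta$ and $W^\top\hat\Sigma W=\mathbf Z^\top\bar{\mathbf K}^2\mathbf Z=\Theta^2$. By Lemma A.3 and (2),
$$\|M-I\|_1\le\frac{\operatorname{tr}(W^\top|E_2|W)}{\hat\lambda_k^2}\le\frac{2\operatorname{tr}(|E_2|YY^\top)+2J}{\hat\lambda_k^2}\le\frac{Ck\tau}{\lambda_k^2}.\tag{11}$$
The operator $\sum_q\hat z_q\otimes\hat z_q$ has range $\hat V$ and the same nonzero eigenvalues as $M$. Its distance from $\hat Q$ in trace norm is therefore at most $\|M-I\|_1$. Since $\|L\|\le1$, the claim follows from (a). ∎

### A.3. Proof of the bounds with an eigengap

**Theorem 3.2(b).** The claim is trivial for $N<1$. Otherwise take $\tau=\Delta/24$, and put
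$$a_1=\|E_1Q_L\|_{\rm F},\quad a_2=\|E_2Q_\Sigma\|_{\rm F},\quad a_3=\|\Gamma Q_\Sigma\|_{\rm F},\qquad\Xi=\frac{a_1^2+a_2^2+a_3^2+T'}{\Delta}+T.$$
The projection $Q_\Sigma$ depends only on the ensemble, and $a_3^2\le\sum_jg_j(Q_\Sigma)_{jj}$. Lemmas A.1 and A.2 therefore give $\mathbb Ea_i^2\le Ck/N$, and
$$\mathbb E\,\Xi\le\frac C{N\Delta}\big(k+re^{-cN\Delta^2}\big).\tag{12}$$

Write $e_2=\mathcal E_\Sigma(R_W)$ and $e_3=\mathcal E_{\tilde{\mathbf K}}(\mathbf Z\mathbf Z^\top)$. By (8), Lemma A.3 and $\Delta\le1$,
$$e_3\le\frac{16J}\Delta+4T,\qquad e_2\le\frac{34J+16a_2^2}\Delta+12T,\qquad\mathcal E(\hat V)\le2e_2+\frac{16a_1^2}\Delta+4T.$$
By (6) and (7),
$$J\le6a_3^2+\frac\Delta{72}(e_2+T)+2T'.$$
Insert this into the bound on $e_2$. Since $34/72<1$, we get $e_2\le C\Xi$. It follows that $J\le C\Delta\Xi$, $e_3\le C\Xi$ and $\mathcal E(\hat V)\le C\Xi$. Now apply (12). ∎

**Theorem 3.1, last claim.** Use (9) for $E_1$ and $E_2$. For $E_3$, use the identity $\Lambda(\bar{\mathbf K})-\Lambda(\tilde{\mathbf K})=\operatorname{tr}(\mathbf Z^\top E_3\mathbf Z)-e_3$. By Cauchy–Schwarz,
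$$|\hat F-F|\le\sqrt k\,(a_1+a_2+\sqrt J)+C\Xi\le C\sqrt{k\Delta\Xi}+C\Xi.$$
When $N\Delta^2\ge C\ell$, (12) bounds the expectation by $Ck/\sqrt N$. ∎

**Theorem 3.3(a).** The first claim follows from (10) and Theorem 3.2(b). If the eigenvalues are distinct, apply that claim with each $q\le k$ in place of $k$. Taking differences of consecutive projections shows that the Gram–Schmidt orthonormalization of $(\hat z_q)$ converges to $(\zeta_q)$ up to signs. By (11), $M\to I$ in probability, so the same holds for $(\hat z_q)$ itself. ∎

### A.4. Proof of Theorem 4.1

For the models of Section 5, define $G_v$ by $f^\top G_vf=\sum_{i<j}w_{ij}(f_i-f_j)^2$, with weights $w_{ij}$ and a function $\varphi$ given by
$$\text{Type I:}\quad w_{ij}=v_iv_j\,\mathbb E\frac1{2+\sum_{l\ne i,j}\xi_l},\qquad\varphi(\gamma)=1-\gamma;$$
$$\text{Type II:}\quad w_{ij}=\frac{v_iv_j}{\sum_lv_l},\qquad\varphi(\gamma)=\frac{1+\sqrt{1-\gamma}}2.$$
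Let $0=\gamma_1<\gamma_2\le\dots\le\gamma_B$ be the eigenvalues of $G_v$, and let $f_v$ be an eigenvector for $\gamma_2$. In both types $\varphi'\le-1/4$.

**Lemma A.5.** *Suppose the parameters of all blocks are coordinate permutations of one another. Then $F=k-h+h\varphi(\gamma_2)$ and $\Delta\ge(\gamma_3-\gamma_2)/4$.*

**Lemma A.6.** *Let $0<\eta\le\varepsilon\le1/4$. The following hold in both types.*

*(i) For $v^{(j)}=\frac12\mathbf 1-\varepsilon\mathbf e_j$, $1\le j\le B$, we have $\gamma_3-\gamma_2\ge\varepsilon/6$. The value $\gamma_2$ is smaller than at $v=\frac12\mathbf 1$ by at least $\varepsilon/4$. Distinct members $v,v'$ of this family satisfy $\sin^2\angle(f_v,f_{v'})\ge3/4$.*

*(ii) For $B=3$ and $v^\pm=(\frac12-\varepsilon,\frac12\pm\eta,\frac12\mp\eta)$, we have $\gamma_3-\gamma_2\ge\varepsilon/25$ and $\sin^2\angle(f_{v^+},f_{v^-})\ge\eta^2/(9\varepsilon^2)$.*

**Lemma A.7.** *Draw the block parameters independently and uniformly from one of these families. Assume $\varepsilon^2\le\log B/(264N)$ in case (i), and $\eta^2\le1/(400N)$ in case (ii). Let $s^2$ be the lower bound on the squared sine in Lemma A.6. Then every procedure has average excess risk at least $h\Delta s^2/480$.*

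**Lemma A.8.** *There are absolute constants $k_0\ge3$ and $N_0$ with the following property. Suppose $k>k_0$ and $N=np>N_0$. Take $h=\lfloor k/k_0\rfloor$, $B=1+\lfloor(r-k)/h\rfloor$, and Type II with $v=\frac12\mathbf 1$ in every block. Then $\mathbb E(\hat F-F)\ge ck\epsilon_*$.*

**Part (b).** Take
$$h=\Big\lfloor\frac{k-1}2\Big\rfloor\ge\frac k4,\qquad B=1+\Big\lfloor\frac{r-k}h\Big\rfloor,\qquad\varepsilon=\min\Big\{\frac14,\sqrt{\frac{\log B}{264N}}\Big\}.\tag{13}$$
Then (1) holds. Also $B\ge\max\{3,r/k\}$, so $\log B\ge\ell/2$ and $\varepsilon\ge c\epsilon_*$. Family (i) has $\Delta\ge\varepsilon/24$, and Lemma A.7 gives the claim.

**Part (c).** Keep $h$, and take $B=3$, $\varepsilon=100\Delta_0$ and $\eta=1/(20\sqrt N)$. Family (ii) has $\Delta\ge\Delta_0$. Lemma A.7 gives the lower bound $ch\Delta_0\eta^2/\varepsilon^2\ge ck/(N\Delta_0)$.

**Part (a).** First let $m\le np$. Use (13) and Type I, but let all blocks share one parameter and one vector $\xi$. This coupling does not change $L$. Compare the null parameter $\frac12\mathbf 1$ with the uniform mixture of the $v^{(j)}$. By Lemmas A.5 and A.6, their values of $F$ differ by at least $h\varepsilon/16$.

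Let $\mathcal R_j$ be the likelihood ratio of $v^{(j)}$ to the null, even with the $\xi$'s observed. Under the null, $\mathbb E\mathcal R_j\mathcal R_{j'}=1$ for $j\ne j'$, and $\mathbb E\mathcal R_j^2=(1+4\varepsilon^2)^m\le B$. The mixture therefore has $\chi^2$ divergence at most $1$ from the null, and total variation distance at most $1/2$. By the triangle inequality, one of these models has $\mathbb E|\hat F-F|\ge h\varepsilon/64\ge ck\epsilon_*$.

Now let $np<m$. There are three cases.

- If $k\le k_0$, repeat the argument with Type II, $h=1$, $B=r-k+1$ and $\varepsilon$ as in (13). The mixed moments are again $1$, and $\mathbb E\mathcal R_j^2=(1+16p\varepsilon^2)^n\le B$.
- If $N\le N_0$, use a deterministic clustering with $k$ clusters, of which $k-1$ have mass $p$. Then $F=k$, and $\hat F$ counts the occupied clusters. Hence $\mathbb E(F-\hat F)\ge(k-1)(1-p)^n\ge(k-1)e^{-2N_0}$.
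- Otherwise, apply Lemma A.8. ∎

## B. Detailed Proof

### B.1. Proof of Lemma A.1

Put $H_i=(X_i-A)/s$. Then $\|H_i\|\le1/N$ and $\mathbb EH_i^2\preceq A/(sN)$. Thus $\mathbb EE^2\preceq A/N$, which proves the second claim.

For the first claim, suppose that the dimension is finite. We use the following consequence of Lieb's theorem (Tropp, 2015, Lemma 3.5.1): independent random symmetric matrices satisfy
$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_iH_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{\theta H_i}\Big).$$
Let $|\theta|\le N$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\log\mathbb Ee^{\theta H_i}\preceq\theta^2A/(sN)$. Averaging the bounds for $\pm\theta$ gives
$$\mathbb E\operatorname{tr}(\cosh(\theta E)-I)\le\operatorname{tr}(e^{\theta^2A/N}-I)\le r(e^{\theta^2/N}-1).$$
The last step uses convexity and $0\preceq A\preceq I$.

By convexity, $\cosh(\theta x)-1\ge\theta\sinh(\theta\tau)(|x|-\tau)_+$ for $\theta>0$. Choose $\theta=N\tau/2$ and write $y=N\tau^2/4$. Then
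$$\mathbb ET_\tau(E)\le\frac{2r}{N\tau}\cdot\frac{e^y-1}{\sinh2y}\le\frac{4r}{N\tau}e^{-y},$$
because $2\sinh2y\ge e^{2y}-e^y$.

In infinite dimension, compress all operators to the first $d$ vectors of an orthonormal basis. The hypotheses are preserved, and the compressions converge in trace norm as $d\to\infty$. Fatou's lemma completes the proof. ∎

### B.2. Proof of Lemma A.2

For a nonempty cluster, $n_j$ is binomial with mean $\nu\ge N$, and $d_j=n_j/\nu$. If $d_j\ge1/2$, then $g_j\le2(d_j-1)^2$. If $d_j<1/2$, then $g_j\le\nu$, because a positive $d_j$ is at least $1/\nu$. The binomial fourth moment and Chernoff's bound give
$$\mathbb Eg_j^2\le4\,\frac{3\nu^2+\nu}{\nu^4}+\nu^2e^{-\nu/8}\le\frac C{N^2}.$$
This proves the first claim.

Next, $g_j>\tau^2$ forces $|d_j-1|>\tau/2$, an event of probability at most $2e^{-N\tau^2/12}$. By Cauchy–Schwarz, $\mathbb E(g_j-\tau^2)_+\le(C/N)e^{-N\tau^2/24}$. Summing over the $mr$ indices proves the second claim. ∎

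### B.3. Proof of Lemma A.3

We have $\|Y\|\le1$, $\|Y\|_{\rm F}^2\le k$ and $\|y_j\|^2\le1/m$. Also $y_j=0$ when $d_j=0$. When $d_j>0$, each of
$$(d_j-1)^2,\qquad(d_j^{-1/2}-1)^2,\qquad(d_j^{1/2}-d_j^{-1/2})^2$$
is at most $g_j$. Since $E_3\mathbf Z=U(I-D)Y$, it follows that $\|E_3\mathbf Z\|_{\rm F}^2$, $\|W-Y\|_{\rm F}^2$ and $\|D^{1/2}Y-W\|_{\rm F}^2$ are all at most $J$. Moreover,
$$J\le\|\Gamma Y\|_{\rm F}^2+T'\le k\tau^2+T'.$$

The first inequality in (5) follows from
$$\operatorname{tr}(\bar P\hat Q)=\|\hat QS\|_{\rm F}^2\ge\|\hat QSR_W\|_{\rm F}^2=\|SR_W\|_{\rm F}^2=\operatorname{tr}(\Sigma R_W).$$
For the second, use $R_W^\perp W=0$:
$$\operatorname{tr}(\hat\Sigma R_W)\ge\|R_WD^{1/2}U^\top\mathbf Z\|_{\rm F}^2=\|D^{1/2}Y\|_{\rm F}^2-\|R_W^\perp(D^{1/2}Y-W)\|_{\rm F}^2\ge\operatorname{tr}(\mathbf Z^\top\tilde{\mathbf K}\mathbf Z)-J.$$

For (6), write $Q=Q_\Sigma$ and decompose
$$Y=QY+Q^\perp R_WY+Q^\perp R_W^\perp(Y-W).$$
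Since $\|\Gamma\|\le\tau$ and $\|Q^\perp R_W\|_{\rm F}^2\le k-\operatorname{tr}(QR_W)$, we obtain
$$J\le3\|\Gamma Q\|_{\rm F}^2+3\tau^2\big(k-\operatorname{tr}(QR_W)\big)+3\tau^2J+T'.$$
As $3\tau^2\le1/2$, rearranging gives (6). ∎

### B.4. Proof of Lemma A.4

Write $Q=Q_A$. Let $R_{qq}\in[0,1]$ be the diagonal entries of $R$ along the eigenvectors of $A$. Then $\sum_{q\le k}(1-R_{qq})=u$ and $\sum_{q>k}R_{qq}\le u$. By (3),
$$\mathcal E_A(R)=\sum_{q\le k}\lambda_q(A)(1-R_{qq})-\sum_{q>k}\lambda_q(A)R_{qq}\ge(\lambda_k-3\tau)u-(\lambda_{k+1}+3\tau)u-T.$$
This is (7). For $A=L$, the terms containing $\tau$ and $T$ are absent. Since $X=R-Q$ satisfies $\|X\|_{\rm F}^2\le2u$, we also obtain (10).

Next decompose $X=QX+Q^\perp XQ+Q^\perp RQ^\perp$. The last term lies between $0$ and $I$, and its trace is $\|XQ^\perp\|_{\rm F}^2$. Cauchy–Schwarz and (2) give
$$|\operatorname{tr}(EX)|\le2\|EQ\|_{\rm F}\|X\|_{\rm F}+\tau\|X\|_{\rm F}^2+T.$$
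The same inequality holds with $Q$ and $R$ exchanged. Using the arithmetic–geometric mean inequality and then (7),
$$|\operatorname{tr}(EX)|\le2a\sqrt{2u}+\frac{\Delta u}{12}+T\le\frac{\Delta u}3+\frac{8a^2}\Delta+T\le\frac12\mathcal E_A(R)+\frac{8a^2}\Delta+2T.$$
Now (8) follows from $\mathcal E_A(R)\le\mathcal E_{A'}(R)+\operatorname{tr}(EX)$.

For (9), take $R=Q_{A'}$. The middle expression in (9) equals $\mathcal E_{A'}(Q)\ge0$. It also equals $\operatorname{tr}(EX)-\mathcal E_A(R)$, which gives the upper bound. ∎

### B.5. Proof of Theorem 3.3(b)

Let $\mathcal X=\{\pm1\}\times\{1,2,\dots\}\times\{1,2,3,4\}$. Give $(y,j,s)$ mass $\rho_j/8$, where $\rho_j=1/(j(j+1))$. A base clustering draws independent uniform variables $\omega_j\in\{1,2,3,4\}$. It assigns the label $\pi(y,j,s)=-y$ if $s=\omega_j$, and the label $y$ otherwise.

Both clusters have mass $1/2$, so the averaging projection is $1\otimes1+\pi\otimes\pi$. We have $\mathbb E\pi=y/2$. The restrictions of $\pi-y/2$ to different values of $j$ are independent, centered, and orthogonal to $1$ and $y$. The $j$-th has squared norm $3\rho_j/4$ and isotropic covariance on a three-dimensional space. The nonzero eigenvalues of $L$ are therefore $1$, $1/4$, and the numbers $\rho_j/4$. Hence $\zeta_2=y$ and $\Delta=1/8$.

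Let $\mathbf y=(y(x_i))_i$, and let $b_i$ be the fraction of base clusterings that flip the label of $x_i$. The matrix $\bar{\mathbf K}$ is stochastic, $(\hat z_2(x_i))_i$ is an eigenvector of it, and $\hat\lambda_2\to1/4$ by Theorem 3.1. The assumed consistency thus implies $\|\bar{\mathbf K}\mathbf y-\mathbf y/4\|_\infty\to0$ in probability.

The population mean of $y$ on the cluster labeled $\pm1$ is $\pm1/2$. The expected error of the corresponding sample mean tends to zero and does not depend on $t$. By Markov's inequality,
$$\max_i\big|y(x_i)(\bar{\mathbf K}\mathbf y)_i-(\tfrac12-b_i)\big|\to0$$
in probability. Consistency therefore forces $\max_i|b_i-1/4|\to0$ in probability.

Suppose that $m\le A\log n$ along a subsequence, for some constant $A$. With probability tending to one, every $j\le n^{1/3}$ occurs in the sample. Choose one sample for each such $j$. Given the data, their counts $mb_i$ are independent $\mathrm{Binomial}(m,1/4)$ variables. By Cramér's theorem, there is $t=t(A)>0$ such that $\Pr(b_i\ge1/4+t)\ge n^{-1/4}$ for large $n$. Hence $\max_ib_i\ge1/4+t$ with probability tending to one, a contradiction. ∎

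### B.6. Proof of Lemma A.5

Consider one block. In Type I, the identity minus the averaging projection has quadratic form $\sum_{i<j}\xi_i\xi_j(f_i-f_j)^2/\sum_l\xi_l$, read as zero if $\xi=0$. Taking expectations gives $L=I-G_v$ on the block.

In Type II, $L=(P_1+P_2)/2$, where $P_1$ and $P_2$ belong to the two clusterings. Direct computation shows that, on functions of the site,
$$P_1P_2P_1=I-\operatorname{diag}(v)+\frac{vv^\top}{\sum_lv_l}=I-G_v.$$
Suppose $G_vf=\gamma f$, and put $\sigma=\sqrt{1-\gamma}\ge1/2$. Then $f+P_2f/\sigma$ is an eigenfunction of $L$ with eigenvalue $(1+\sigma)/2$. This gives $B$ eigenvalues above $1/2$. There are no others, since $L\preceq(I+P_1)/2$ and $P_1$ has rank $B$.

In both types, the $B$ leading eigenvalues of a block are thus $\varphi(\gamma_1),\dots,\varphi(\gamma_B)$. The full spectrum begins with $k-h$ copies of $1$, then $h$ copies of $\varphi(\gamma_2)$, and then $\varphi(\gamma_3)$. Both claims follow. ∎

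### B.7. Proof of Lemma A.6

**(i)** At $v=\frac12\mathbf 1$, all weights equal some $w_0\ge1/(4B)$, and $\gamma_2=Bw_0$. At $v^{(j)}$, the edges meeting $j$ have a common weight $w$, and the other edges have a common weight $w'\ge w_0$. In Type I, $w=(1-2\varepsilon)w_0$. In Type II, $w=w_0(1-2\varepsilon)/(1-2\varepsilon/B)$. In both cases $w\le(1-\varepsilon)w_0$.

The vector $\mathbf e_j-\mathbf 1/B$ has eigenvalue $Bw$. The vectors with zero sum that vanish at $j$ have eigenvalue $w+(B-1)w'$. Hence
$$\gamma_3-\gamma_2=(B-1)(w'-w)\ge\varepsilon/6,\qquad Bw_0-Bw\ge\varepsilon/4.$$
For distinct $j$, the vectors $\mathbf e_j-\mathbf 1/B$ have cosine $-1/(B-1)$, which gives the last claim.

**(ii)** For $\{i,j,l\}=\{1,2,3\}$, the weights have the form $w_{ij}=\beta/v_l-\beta'$. Here $\beta=v_1v_2v_3/2$ in Type I, and $\beta=v_1v_2v_3/\sum_lv_l$ in Type II. In both cases $\beta\ge3/128$.

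In the basis $(2,-1,-1)/\sqrt6$, $(0,1,-1)/\sqrt2$ of $\mathbf 1^\perp$, the matrix of $G_v$ is $\begin{pmatrix}x&z\\z&x+y\end{pmatrix}$, where
$$y=\beta\Big(\frac2{v_1}-\frac1{v_2}-\frac1{v_3}\Big)\in[2\beta\varepsilon,16\beta\varepsilon],\qquad|z|=\frac{\sqrt3}2\beta\Big|\frac1{v_2}-\frac1{v_3}\Big|\in[6\beta\eta,10\beta\eta].$$
Therefore $\gamma_3-\gamma_2=\sqrt{y^2+4z^2}\in[2\beta\varepsilon,26\beta\varepsilon]$. Passing from $v^+$ to $v^-$ changes only the sign of $z$. The sine of the angle between the two eigenvectors is thus $2|z|/\sqrt{y^2+4z^2}\ge\eta/(3\varepsilon)$. ∎

### B.8. Proof of Lemma A.7

**A common inner product.** Let $\rho_0$ be the data distribution when every parameter is $\frac12\mathbf 1$. Then $\frac12\rho_0\le\rho\le\frac32\rho_0$. Let $\mathcal Z$ be the leading $k$-dimensional eigenspace, and fix a basis of it. Let $M_\rho$ and $H_\rho$ be the matrices on $\mathcal Z$ of the quadratic forms $\|\cdot\|_\rho^2$ and $\operatorname{dist}_\rho(\cdot,V)^2$. We have $M_\rho\preceq\frac32M_{\rho_0}$ and $H_\rho\succeq\frac12H_{\rho_0}$. By (10),
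$$\mathcal E(V)\ge\Delta\operatorname{tr}(M_\rho^{-1}H_\rho)\ge\frac\Delta3\operatorname{tr}(M_{\rho_0}^{-1}H_{\rho_0})\ge\frac\Delta6\|\Pi_{\mathcal Z}-\Pi_V\|_{\rm F}^2,\tag{14}$$
where $\Pi$ denotes projection in $L^2(\rho_0)$.

**Separation.** The operator $\Pi_{\mathcal Z}$ is block diagonal. On a block with parameter $v$, it is the projection $\Pi_v$ onto $\operatorname{span}\{1,\zeta_v\}$. Here $\zeta_v=f_v$ in Type I, and $\zeta_v=f_v+P_2f_v/\sigma$ in Type II. We claim that $\|\Pi_v-\Pi_{v'}\|_{\rm F}^2\ge s^2/4$ for $v\ne v'$.

This is immediate in Type I. In Type II, normalize $\|f_v\|_\rho=1$. Then $\|\zeta_v\|_\rho\le2$, so $\|\zeta_v\|_{\rho_0}^2\le8$. The atoms $(j,0)$ carry half of the block's $\rho_0$-mass, and on them $\zeta_v=(1+1/\sigma)f_v$. The same holds for $v'$. Hence
$$\operatorname{dist}_{\rho_0}(\zeta_v,\operatorname{span}\{1,\zeta_{v'}\})^2\ge2s^2,$$
which proves the claim.

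**Testing.** Changing one block parameter from $v$ to $v'$ changes the law of the observations by a Kullback–Leibler divergence of at most
$$4N\sum_j\mathrm{KL}\big(\mathrm{Bernoulli}(v_j)\,\|\,\mathrm{Bernoulli}(v_j')\big)\le22N\|v-v'\|^2.$$
This is at most $(\log B)/6$ in family (i), and at most $1/2$ in family (ii).

Fano's inequality states that any test among $B$ laws with pairwise divergences at most $\kappa$ has average error at least $1-(\kappa+\log2)/\log B$. For two laws, Pinsker's inequality gives average error at least $(1-\sqrt{\kappa/2})/2$ (Tsybakov, 2009, Chapter 2). Thus every test of one block parameter errs with probability at least $1/5$, even when the other parameters are known.

Estimate each block parameter by choosing the $\Pi_v$ nearest to the corresponding diagonal block of $\Pi_V$. Each error contributes at least $s^2/16$ to the squared norm in (14). Summing over the blocks gives the bound $(\Delta/6)\cdot h\cdot(s^2/16)/5$. ∎

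### B.9. Proof of Lemma A.8

The choices of $h$ and $B$ satisfy (1), $B\ge\max\{k_0,r/k\}$ and $k\le2k_0h$. For one block, let $H$ be the sum of the two leading eigenvalues of $\bar{\mathbf K}$ on that block, minus $1+\varphi(1/2)$. An isolated atom is unoccupied with probability at most $e^{-4N}$. Since $\bar{\mathbf K}$ is block diagonal,
$$\mathbb E(\hat F-F)\ge h\,\mathbb EH-ke^{-4N}.\tag{15}$$

Let $\nu_j$ be the number of samples at site $j$. If $\nu_j>0$, let $\frac12+X_j$ be the fraction of them at the atom $(j,0)$. Given the counts, the $X_j$ are independent centered binomial proportions.

**A test vector.** Take two occupied sites $i,j$, and put $x=\min\{X_i,X_j\}$. Let $f\in\mathbb R^n$ be a unit vector with zero sum that is constant on each of these sites and zero elsewhere. Write $\hat P_1,\hat P_2$ for the two empirical averaging projections. Then $\sigma=\|\hat P_2f\|$ satisfies $\sigma^2\ge\frac12+x$.

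If $x>-\frac12$, put $\psi=f+\hat P_2f/\sigma$. This vector has zero sum and $\|\psi\|^2=2+2\sigma$. Its inner product with each of the unit vectors $f$ and $\hat P_2f/\sigma$ is $1+\sigma$. Its Rayleigh quotient is therefore at least $(1+\sigma)/2$ for both projections, and hence for $\bar{\mathbf K}$. Together with the constant vector on the block, this gives
$$H\ge\tfrac12\Big(\sqrt{\tfrac12+x}-\sqrt{\tfrac12}\Big).$$
So $H\ge x/4$ if $x\ge0$, and $H\ge-2|x|$ if $x<0$. The latter also holds at $x=-\frac12$, where the constant vector alone gives $H\ge-1$.

**The negative part.** Use sites 1 and 2, and the bound $H\ge-2$ if either is unoccupied. Since $\mathbb E[1\{\nu_j>0\}/\nu_j]\le1/(2N)$, we obtain $\mathbb E(-H)_+\le C/\sqrt N$.

**The positive part.** By Montgomery-Smith (1990), there is an absolute $c_0>0$ such that
$$\Pr\big(\mathrm{Binomial}(\nu,\tfrac12)\ge\nu(\tfrac12+t)\big)\ge c_0e^{-\nu t^2/c_0}\qquad(\nu\ge1,\ 0\le t\le c_0).$$
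Take $t=\min\{c_0,\sqrt{c_0\log B/(32N)}\}$. Each site satisfies $1\le\nu_j\le16N$ except with probability at most $\frac14+e^{-4N}\le\frac13$. By Markov's inequality, at least $B/2$ sites do so with probability at least $1/3$.

Given the counts, each such site has $X_j\ge t$ independently with probability at least $c_0B^{-1/2}$. If $k_0$ is large, at least two of them do so with conditional probability at least $1/2$. Hence $\mathbb EH_+\ge t/24$.

By (15),
$$\mathbb E(\hat F-F)\ge h\Big(\frac t{24}-\frac C{\sqrt N}-2k_0e^{-4N}\Big).$$
We have $t\sqrt N\ge\min\{c_0\sqrt{N_0},\sqrt{c_0\log k_0/32}\}$. Choosing first $k_0$ and then $N_0$ large enough makes the right side at least $ht/48\ge ck\epsilon_*$. ∎

## C. Related Work

The closest work is Zhang et al. (2025), from which we take the problem and the separation of ensemble error from sampling error. Liu et al. (2017) treat a fixed ensemble. Topchy et al. (2004) and Jain (2015) study consensus partitions of a fixed dataset as the ensemble grows.

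Kernel PCA with random features also has two sources of randomness (Sriperumbudur & Sterge, 2017; Ullah et al., 2018). Rates of order $1/\sqrt m+1/\sqrt n$ are known there, as are faster rates under spectral conditions. Our passage between $SS^*$ and $S^*S$ follows those papers and Rosasco et al. (2010). Their features are not divided by empirical cluster sizes, so the perturbation $E_3$ does not arise.

Fast rates for PCA under an eigengap go back to Blanchard et al. (2007). Reiß and Wahl (2020, Proposition 2.2) bound the excess risk caused by one perturbation $E$ by $\min\{\sqrt{2k}\|E\|_{\rm F},\,2\|E\|_{\rm F}^2/\Delta\}$. For $E_1$ or $E_2$, where $\mathbb E\|E\|_{\rm F}^2\le r/N$, this gives the orders $\sqrt{kr/N}$ and $r/(N\Delta)$. Our rates are $k\sqrt{\log(er/k)/N}$ and $k/(N\Delta)$. Their sharper bounds depend on a sub-Gaussian constant, which is unbounded for cluster indicators as $p\to0$. Inequality (10) appears in their paper, and Lemma A.4 adapts their recursion argument. Averages of random projections also occur in distributed PCA (Fan et al., 2019).

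The proof of Lemma A.1 uses the intrinsic-dimension method of Hsu et al. (2011) and Minsker (2017). We apply it to $T_\tau$ instead of the operator norm, which yields $\log(er/k)$ in place of $\log r$. The lower bounds use standard reductions to testing (Tsybakov, 2009). To our knowledge, the rates for the sample-normalized co-association matrix, the matching lower bounds, and the necessity statement in Theorem 3.3(b) are new.
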